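# The Price of a Blind Budget in Budgeted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Budgeted Bellman Optimality operator of Carrara et al. (2019) handles continuous state spaces by choosing the next cost budget before the next state is seen. We determine what this costs. With returns normalised to $[0,1]$, every fixed point of the operator is within $\frac12(1-\sqrt{1-\gamma})$ of the constrained optimum, and this constant is exact for every discount factor $\gamma$. We also find the exact guarantee for every optimal value and every enlargement of the budget. We then let the next budget take $m$ values across the next states. The worst-case loss becomes $\Theta(\gamma\min\{1,\Lambda/m\})$, where $\Lambda$ is the logarithm of the effective horizon. If $m=o(\Lambda)$, it still tends to $1/2$. The number of bits of the next state that a budget must see is therefore doubly logarithmic in the horizon.

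## 1 Introduction

A Constrained Markov Decision Process (CMDP) asks for the largest expected reward among policies whose expected cost is at most a budget $\beta$ (Altman, 1999). A Budgeted Markov Decision Process (BMDP) asks for all budgets at once, and carries the remaining budget in the state. The exact recursion of Boutilier and Lu (2016) gives each possible next state its own budget, which requires enumerating the next states.

Carrara et al. (2019) avoid the enumeration. Their policy outputs an action and a single next budget, and only then does the environment move. We call such a budget *blind*. It is what lets their operator $\mathcal T$ be estimated from sampled transitions and evaluated with a planar convex hull. It also prevents the agent from moving budget from a successor that does not need it to one that does.

This raises two questions. **How much reward can a blind budget lose? How much of the next state must the budget see for the loss to disappear?**

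Our first result is a guarantee for $\mathcal T$ with an exact constant. It does not require Budgeted Value Iteration to converge. Second, we show that no other operator on the same policy class can improve the worst-case loss by more than a factor $9/2$. In particular, the exact optimality stated by Carrara et al. does not hold in general. Third, we find the worst-case loss of budgets with $m$ levels, up to absolute constants, for all $m$ and $\gamma$. Finally, we show that a sub-logarithmic number of levels is asymptotically no better than one. All proofs are in Appendix A.

## 2 Budgeted Dynamic Programming with Solvent Policies

The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ is finite, and $\gamma\in(0,1)$. Rewards satisfy $0\le R_r\le 1-\gamma$, so returns lie in $[0,1]$. Costs satisfy $0\le R_c\le\bar c$. Budgets lie in $\mathcal B=[0,\bar\beta]$ with $\bar\beta=\bar c/(1-\gamma)$, and a larger budget is read as $\bar\beta$. We assume that every state has a *free* action, of cost zero, so that every budget is feasible.

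**Remark 1 (Free actions).** Any BMDP with bounded costs can be put in this form. Let $l(s)$ be the least expected cost from $s$. Replace $R_c(s,a)$ by $R_c(s,a)+\gamma\,\mathbb E\,l(s')-l(s)$ and $\beta$ by $\beta-l(s)$, as in potential shaping (Ng et al., 1999). The CMDP is unchanged, and our results apply to $\mathcal T$ run in these coordinates.

Let $V_r^*(s,\beta)$ be the supremum of the expected discounted reward from $s$ over policies with expected discounted cost at most $\beta$. Stationary randomised policies suffice here, since they realise every discounted occupation measure from $s$ (Altman, 1999; Piunovskiy, 1997).

**The budgeted operator.** Let $Q=(Q_r,Q_c)$ be a function of a state $s$, an action $a$ and a next budget $b$. At $(s,\beta)$, the greedy policy picks a lottery over pairs $(a,b)$ that maximises $\mathbb E Q_r$ subject to $\mathbb E Q_c\le\beta$. It breaks ties by minimising $\mathbb E Q_c$. Write $V^Q(s,\beta)\in\mathbb R^2$ for the mean of $Q$ under this lottery. Then
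$$\mathcal TQ(s,a,b)=R(s,a)+\gamma\,\mathbb E\big[V^Q(s',b)\mid s,a\big],\qquad R=(R_r,R_c).$$

Budgeted Value Iteration computes $Q_n=\mathcal T^n0$. These iterates are continuous in $b$, so their greedy lotteries exist. The pair $V^{Q_n}$ is the $n$-step return of acting greedily for $Q_n,\dots,Q_1$ in turn. By a *fixed point* we mean a bounded measurable $Q=\mathcal TQ$. In that case $V^Q$ is the return of its greedy policy.

**Definition 1 (Levels and solvency).** An *$m$-level decision* is an action $a$ together with a measurable map $b:\mathcal S\to\mathcal B$ taking at most $m$ values. The next budget is $b(s')$. The *charge* of the decision at $s$ is
$$R_c(s,a)+\gamma\,\mathbb E[b(s')\mid s,a].$$
A lottery over decisions is *solvent* if its expected charge is at most the current budget. Let $W_m(s,\beta)$ be the supremum of the expected reward over policies, possibly history-dependent, that use a solvent lottery of $m$-level decisions at every step. The worst-case loss is
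$$L_m(\gamma)=\sup\big[V_r^*(s,\beta)-W_m(s,\beta)\big],$$
taken over all BMDPs with discount $\gamma$, all states and all budgets.

Blind budgets are the case $m=1$. Solvent policies always respect their budget in expectation. They observe the full state, and only the transfer of budget is restricted. By Carathéodory's theorem, lotteries may be taken finitely supported.

**Proposition 1 (Solvent Bellman equation).** *The function $W_m$ is concave, non-decreasing and continuous in the budget. It is the fixed point of the monotone $\gamma$-contraction*
$$\mathcal U_mW(s,\beta)=\sup_{\text{solvent lotteries}}\mathbb E\big[R_r(s,a)+\gamma W(s',b(s'))\big].$$

The operator $\mathcal T$ is not a contraction (Carrara et al., 2019, Theorem 2). Nevertheless, it has the same worst case as $\mathcal U_1$.

**Proposition 2 (Greedy and solvent values).**

1. *For all $n$, $V_r^{Q_n}\ge W_1-\gamma^n$. Every fixed point satisfies $V_r^Q\ge W_1$.*
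2. *For any BMDP and $\eta\in(0,1)$, there is a BMDP with the same states and twice as many actions, whose $V_r^*$ and $W_1$ differ from the original ones by at most $\eta$, with the following properties. Budgeted Value Iteration converges to a fixed point, and every fixed point satisfies $V_r^Q=W_1$.*

## 3 The Exact Price of a Blind Budget

Define
$$\ell=\ell(\gamma)=\frac{1-\sqrt{1-\gamma}}2\in\Big[\frac\gamma4,\frac\gamma2\Big].$$
For $\kappa\ge1$ and $v\in[0,1]$, define
$$\Phi_\kappa(v)=\max_{0\le p\le1}\Big(pv-\frac{p^2\ell}{\kappa}\Big)=\begin{cases}\kappa v^2/(4\ell)&\text{if }v\le2\ell/\kappa,\\ v-\ell/\kappa&\text{otherwise.}\end{cases}$$

**Theorem 1 (Guarantee for blind budgets).** *For every BMDP, state $s$, budget $\beta$ and $\kappa\ge1$,*
$$W_1(s,\kappa\beta)\ge\Phi_\kappa\big(V_r^*(s,\beta)\big).$$
*The same bound holds for $V_r^Q(s,\kappa\beta)$ at every fixed point of $\mathcal T$, and for $V_r^{Q_n}(s,\kappa\beta)+\gamma^n$ at every iterate.*

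With the original budget, the greedy policy of a fixed point therefore earns at least
$$\max\Big\{V_r^*-\ell,\ \tfrac12(V_r^*)^2\Big\}.$$
With $\kappa$ times the budget, it loses at most $\ell/\kappa$. No regularity of the dynamics is needed.

**Remark 2 (Role of the lottery).** The proof follows an optimal CMDP policy. Whenever the budget is below that policy's cost-to-go, the agent stakes it in a fair lottery. If it wins, it has enough to continue. If it loses, it uses only free actions from then on.

**Theorem 2 (Exactness).** *Let $\gamma\in(0,1)$, $\kappa\ge1$ and $v\in[0,1]$. There are a BMDP, a state $o$ and a budget $\beta$ with*
$$V_r^*(o,\beta)=v,\qquad W_1(o,\kappa\beta)=\Phi_\kappa(v).$$
*For every $\eta>0$, there is also a finite BMDP with $|V_r^*(o,\beta)-v|\le\eta$ on which Budgeted Value Iteration converges to a fixed point, and every fixed point has $V_r^Q(o,\kappa\beta)\le\Phi_\kappa(v)+\eta$.*

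*In particular, $L_1(\gamma)=\frac12(1-\sqrt{1-\gamma})$.*

The extremal instance is a chain of geometrically decreasing bills that stops at a random time. The optimum reserves budget only for the event that the chain continues. A blind policy also hands budget to the event that it stops.

One might hope that another operator, with policies that sometimes leave budget unspent, could remove the loss. It cannot.

**Proposition 3 (Limit of the policy class).** *For every $\gamma$ there is a five-state BMDP with the following property. Let $\pi$ be any map from pairs $(s,\beta)$ to lotteries over $(a,b)\in\mathcal A\times\mathcal B$, with $V_c^\pi(s,\beta)\le\beta$ everywhere. Then*
$$\sup_{s,\beta}\big[V_r^*(s,\beta)-V_r^\pi(s,\beta)\big]\ge\frac{\gamma}{(2+\sqrt\gamma)^2}\ge\frac29\,\ell .$$

**Remark 3 (Budgeted Bellman optimality).** Theorem 1 and Proposition 2 of Carrara et al. (2019) together state that a fixed point of $\mathcal T$ has a greedy policy that is optimal at every state and budget. The results above show that this fails in general. Their proof imposes at each successor a constraint that the CMDP imposes only on average over successors. Our Theorem 1 is the best guarantee in terms of $\gamma$, $\kappa$ and $V_r^*$ that can replace it.

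## 4 How Much of the Next State Must the Budget See?

An $m$-level decision lets the budget depend on $\log_2m$ bits of the next state, and the agent chooses which bits. Let
$$\Lambda=\ln\Big(1+\frac1{1-\gamma}\Big).$$

**Theorem 3 (Loss with $m$ levels).** *There is an absolute constant $c>0$ such that, for all $m\ge1$ and $\gamma\in(0,1)$,*
$$c\,\gamma\min\Big\{1,\frac\Lambda m\Big\}\ \le\ L_m(\gamma)\ \le\ \min\Big\{\ell(\gamma),\ \frac{8\gamma\Lambda}{m}\Big\}.$$

For $\gamma\ge1/2$ and $\varepsilon$ below an absolute constant, the number of bits necessary and sufficient for loss $\varepsilon$ is thus
$$\log_2\Lambda+\log_2(1/\varepsilon)+O(1).$$
It does not depend on the state space or on the scale of the costs.

The upper bound rounds the *change* in cost-to-go to a geometric grid. A concave potential absorbs the rounding errors, so they do not add up over time. The lower bound spreads the variance of each change evenly over about $\Lambda$ scales, which must share the $m$ levels.

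When there are far fewer levels than scales, even the constant is that of a blind budget.

**Theorem 4 (Few levels are no better than one).** *If $\gamma\to1$ and $m=m(\gamma)$ satisfies $m/\Lambda\to0$, then $L_m(\gamma)\to1/2$.*

The two theorems locate the transition. As $\gamma\to1$, the loss tends to $1/2$ when $m\ll\Lambda$, and it tends to $0$ if and only if $m\gg\Lambda$.

## 5 Discussion

To our knowledge, no approximation guarantee for $\mathcal T$ was known, and the number of budget levels has not been studied.

The qualitative obstruction is classical. Haviv (1996) showed that an optimal CMDP policy need not remain optimal at later states. Chong et al. (2012) restore Bellman's principle with a residual constraint that depends on the state reached. Exact recursions with one threshold per successor appear in Piunovskiy and Mao (2000) and Boutilier and Lu (2016). Gan and Mandal (2026) also pass a separate target to each successor, in a model with constraints after every history. Theorems 3 and 4 describe the range between these methods and that of Carrara et al. (2019).

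Other methods track the budget by a fixed rule. Sootla et al. (2022) subtract the cost incurred. Brahmanage and Kumar (2026) apply the same rule in the coordinates of Remark 1, and note that it can exclude feasible policies. Policies that keep such a budget non-negative are solvent with one level, so the lower bounds on $L_1$ apply to them.

Several ideas in the proofs come from elsewhere. Raising a budget by a fair bet is the fair casino of Dubins and Savage (1965). Randomly thinning a solution that is feasible in expectation is a standard rounding device (Alaei, 2014). Seeking the whole extremal curve follows the prophet regions of Hill (1983). Geometric grids are the logarithmic quantisers of Elia and Mitter (2001), and our potentials are in the style of Burkholder (1984).

## 6 Conclusion

A blind budget loses at most $\frac12(1-\sqrt{1-\gamma})$ of the reward range, and this is the exact worst case of the Budgeted Bellman Optimality operator. Removing the loss takes a number of budget levels logarithmic in the horizon. These results concern exact dynamic programming, and do not cover sampling or function approximation errors. We have not determined the best constants in Theorem 3 or Proposition 3.

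# Appendices

**Outline.** Sections A.1 and A.2 treat the operators, and A.3–A.5 treat blind budgets. Section A.6 proves the upper bound for $m$ levels. Section A.7 constructs the step distribution used for the lower bounds in A.8 and A.9.

## A Proofs of Main Results

We write $Pf(s,a,b)=\mathbb E[f(s',b)\mid s,a]$. Given a value function $W$, the *worth* of a decision is $R_r(s,a)+\gamma\,\mathbb EW(s',b(s'))$.

In the examples, $\top$ and $\bot$ are absorbing, cost nothing, and have rewards $1-\gamma$ and $0$ per step. A *bill* is a state with two actions. *Pay* has a specified cost and reward $1-\gamma$. *Quit* is free, has reward $0$ and leads to $\bot$. In every other state, both actions are free and identical.

### A.1 Proposition 1

*Proof.* Consider measurable functions $W:\mathcal S\times\mathcal B\to[0,1]$ that are concave, non-decreasing and continuous in the budget. They form a complete space for the supremum norm. The feasible set in $\mathcal U_m$ does not depend on $W$, so $\mathcal U_m$ is monotone and $\gamma$-contracting. We check that it preserves this space.

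Monotonicity in the budget is clear, and mixing lotteries gives concavity. Together they give continuity except at $0$. As $\beta\to0$, a solvent lottery uses a costly action with vanishing probability, and $\mathbb Eb(s')\le\beta/\gamma$. For every $\delta>0$,
$$\mathbb E[W(s',b(s'))-W(s',0)]\le\max_a\mathbb E[W(s',\delta)-W(s',0)\mid s,a]+\mathbb Eb(s')/\delta .$$
Letting $\beta\to0$ and then $\delta\to0$ gives continuity at $0$.

For $\beta>0$, Lagrangian duality gives
$$\mathcal U_mW(s,\beta)=\inf_{\lambda>0}\Big[\lambda\beta+\sup_{\text{decisions}}(\text{worth}-\lambda\cdot\text{charge})\Big].$$
Given levels $b_1,\dots,b_m$, the inner supremum assigns to $s'$ the first level maximising $W(s',b_i)-\lambda b_i$. By continuity, $\lambda$ and the levels can be taken rational. One countable family of decisions therefore suffices for all $(s,\beta)$. Hence $\mathcal U_mW$ is measurable, and near-optimal lotteries can be selected measurably.

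Unrolling the fixed-point equation shows that no solvent policy exceeds the fixed point, and that these selections approach it. So the fixed point is $W_m$. ∎

### A.2 Proposition 2

*Proof of (1).* Since $V_c^Q(s',b)\le b$, we have $(\mathcal TQ)_c\le R_c+\gamma b$. Every solvent one-level lottery is therefore feasible in the greedy program of $\mathcal TQ$, and
$$V_r^{\mathcal TQ}\ge\mathcal U_1V_r^Q.$$
So $V_r^Q\ge W_1-d$ implies $V_r^{\mathcal TQ}\ge W_1-\gamma d$. Both claims follow. ∎

*Proof of (2).* Replace each action by two copies with the same transitions:

- an *ordinary* copy, with reward $(1-\eta)R_r$ and cost $R_c$;
- an *expensive* copy, with reward $(1-\eta)R_r+\eta(1-\gamma)$ and cost $\bar c$.

Replacing an expensive copy by the ordinary one never raises the cost. So $V_r^*$ and $W_1$ change by at most $\eta$. From now on, all objects refer to the new BMDP.

Let $\Sigma(Q)=\sup_{s,\beta}[\beta-V_c^Q(s,\beta)]\ge0$. We claim that
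$$Q_r=R_r+\gamma PV_r^{\tilde Q}\ \text{ and }\ Q_c\ge R_c+\gamma PV_c^{\tilde Q}\quad\Longrightarrow\quad\Sigma(Q)\le\gamma\Sigma(\tilde Q).\tag{1}$$

Suppose that the greedy lottery of $Q$ at $(s,\beta)$ costs strictly less than $\beta$. Then it is supported on maximisers of $Q_r(s,\cdot,\cdot)$, since otherwise a small admixture would improve it. A maximiser $(a,b)$ uses an expensive copy. By monotonicity in the budget, it also satisfies $V_r^{\tilde Q}(s',b)=V_r^{\tilde Q}(s',\bar\beta)$ almost surely. For such $s'$, the tie-breaking rule gives
$$V_c^{\tilde Q}(s',b)\ge V_c^{\tilde Q}(s',\bar\beta)\ge\bar\beta-\Sigma(\tilde Q).$$
The lottery thus costs at least $\bar c+\gamma(\bar\beta-\Sigma(\tilde Q))=\bar\beta-\gamma\Sigma(\tilde Q)$. This proves (1).

At a fixed point, (1) gives $\Sigma(Q)=0$, so $Q_c=R_c+\gamma b$. The greedy program is then the solvent program, and $V_r^Q=\mathcal U_1V_r^Q$. Hence $V_r^Q=W_1$.

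Conversely, let $Q^\circ=(R_r+\gamma PW_1,\ R_c+\gamma b)$. Then $V_r^{Q^\circ}=W_1$, and (1) with $Q=\tilde Q=Q^\circ$ gives $\Sigma(Q^\circ)=0$. So $Q^\circ$ is a fixed point.

Finally, let $u_n=(1-\gamma^n)\bar\beta$, which bounds the cost component of $Q_n$. By (1), $\Sigma(Q_n)\le\gamma^n\bar\beta$. The proof of (1) also shows that a greedy lottery of $Q_n$ with slack costs at least $u_n$. Hence $V_c^{Q_n}(s,\beta)=\min(\beta,u_n)$. In $Q_{n+1}$, passing $b>u_n$ has the same effect as passing $u_n$. Therefore $V_r^{Q_{n+1}}=\mathcal U_1V_r^{Q_n}$, and $Q_n\to Q^\circ$ uniformly. ∎

### A.3 Theorem 1

*Proof.* Write $W=W_1$ and $k=\ell/\gamma$. Since $\ell(1-\ell)=\gamma/4$, we have $4k(1-\ell)=1$. Fix a stationary policy $\mu$, with reward value $v(s)$ and cost value $C(s)$. Define
$$d=\sup_{s,\ \rho>0}\big[v(s)-k/\rho-W(s,\rho C(s))\big]^+\le1 .$$
For every $s'$ and $b>0$,
$$W(s',b)\ge v(s')-kC(s')/b-d.$$
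If $C(s')=0$, letting $\rho\to\infty$ gives $W(s',0)\ge v(s')-d$.

**Case $\rho\ge1$.** Draw $a$ from $\mu$ and pass $b=\rho\,\mathbb E[C(s')\mid s,a]$. This is solvent at budget $\rho C(s)$. The preceding bounds give
$$W(s,\rho C(s))\ge v(s)-\ell/\rho-\gamma d.\tag{2}$$
The right side is at least $v(s)-k/\rho-\gamma d$.

**Case $\rho<1$.** Concavity, non-negativity and (2) give
$$W(s,\rho C(s))\ge\rho W(s,C(s))\ge\rho(v(s)-\ell)-\gamma d.$$
Since $v(s)\le1$,
$$v(s)-\frac k\rho-\rho(v(s)-\ell)\le1-\rho(1-\ell)-\frac k\rho\le1-2\sqrt{k(1-\ell)}=0.$$

The two cases give $d\le\gamma d$, so $d=0$. Now suppose $C(s)\le\beta$ and $0<p\le1$. By concavity and (2),
$$W(s,\kappa\beta)\ge p\,W\big(s,\kappa C(s)/p\big)\ge p\,v(s)-p^2\ell/\kappa .$$
Take the supremum over $\mu$ and $p$. The statements about $\mathcal T$ follow from Proposition 2(1). ∎

### A.4 Theorem 2

*Proof.* Set
$$q=\frac{2\ell}{\gamma}=\frac1{1+\sqrt{1-\gamma}}\in\big(\tfrac12,1\big),\qquad c_j=2(1-q)q^j,\qquad\lambda_j=\tfrac12q^{-j-1}.$$
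From $\gamma q^2=2q-1$ we obtain
$$c_j+\gamma q\cdot q^{j+1}=q^j,\qquad\lambda_jc_j=1-\gamma q,\qquad q\lambda_{j+1}=\lambda_j.\tag{3}$$

**The chain.** States $j=0,1,\dots$ are bills of cost $c_j$. Paying leads to $j+1$ with probability $q$, and to $\top$ otherwise. By (3), always paying from $j$ has reward $1$ and cost $q^j$.

Let $d=\sup_{j,x}[W_1(j,x)-\lambda_jx]^+\le1$. Quitting is worth $0$. Paying and passing $b$ is worth at most
$$1-\gamma q+\gamma q(\lambda_{j+1}b+d)=\lambda_j(c_j+\gamma b)+\gamma qd.$$
Averaging over a solvent lottery gives $d\le\gamma qd$. Thus $W_1(j,x)\le\lambda_jx$.

**The root.** Let $w=\min(1,v/\gamma)$ and $\theta=\min(w,q/\kappa)$. The root $o$ is free and has reward $v-\gamma w\in[0,1-\gamma]$. It leads to $0$, $\top$ and $\bot$ with probabilities $\theta$, $w-\theta$ and $1-w$. With $\beta=\gamma\theta$, always paying is feasible and gives $V_r^*(o,\beta)=v$.

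A solvent lottery at budget $\kappa\beta$ has $\mathbb Eb\le\kappa\theta$. Hence
$$W_1(o,\kappa\beta)\le v-\gamma\theta+\frac{\gamma\kappa\theta^2}{2q}.$$
If $v\ge2\ell/\kappa$, then $\theta=q/\kappa$ and the right side is $v-\ell/\kappa$. Otherwise $\theta=v/\gamma$ and it is $\kappa v^2/(4\ell)$. Theorem 1 gives equality.

For a finite example, replace bill $N$ by $\top$. This preserves $V_r^*(o,\beta)$ and raises $W_1(o,\kappa\beta)$ by at most $\gamma^N$. Take $N$ large and apply Proposition 2(2). ∎

### A.5 Proposition 3

*Proof.* Let $\alpha=\sqrt\gamma/(2+\sqrt\gamma)$. The root $o$ has reward $0$ and leads to bills $A$ and $B$ with equal probabilities. Their costs are $1$ and $1/\alpha$, and paying leads to $\top$.

Let $y_A(b)$ and $y_B(b)$ be the probabilities that $\pi$ pays at budget $b$. Feasibility gives $y_A(b)\le\min(b,1)$. We may assume that the loss at $B$ never exceeds $\alpha^2$, since otherwise we are done. Then
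$$y_B(b)\ge\min(\alpha b,1)-\alpha^2\ge\alpha y_A(b)-\alpha^2.$$

Let $\bar y_A,\bar y_B$ be the averages over the budget passed by $\pi$ at $(o,\gamma/2)$. Feasibility there gives $\bar y_A+\bar y_B/\alpha\le1$, and so $\bar y_A\le(1+\alpha)/2$. Paying only at $A$ is feasible and earns $\gamma/2$. The loss at the root is therefore at least
$$\frac\gamma2(1-\bar y_A-\bar y_B)\ge\frac\gamma2(1-\alpha)(1-\bar y_A)\ge\frac\gamma4(1-\alpha)^2=\alpha^2 .$$
Finally, $\alpha^2\ge\gamma/9\ge2\ell/9$. ∎

### A.6 Theorem 3: upper bound

*Proof.* Theorem 1 gives $L_m\le L_1\le\ell\le\gamma/2$, so we may assume $m>16\Lambda$. Set $n=\lfloor(m-1)/2\rfloor\ge m/4$ and $\varepsilon=\Lambda/n<1$. Define
$$\psi(z)=(1-\varepsilon)z+2\varepsilon\sqrt z .$$
This function is concave and increasing, with $\psi(0)=0$ and $\psi(z)\le z+\varepsilon$. Also, $\psi'\ge1$ on $(0,1]$ and $\psi\ge1$ on $[1,\infty)$.

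Write $W=W_m$ and $W^\lambda(s)=\max_\beta[W(s,\beta)-\lambda\beta]\ge0$. By Proposition 1,
$$W(s,\beta)=\inf_{\lambda>0}[W^\lambda(s)+\lambda\beta],$$
and $W^\lambda(s)$ is at least the worth of any decision minus $\lambda$ times its charge.

Fix a stationary policy $\mu$ with values $v(s),C(s)$ and action values $v(s,a),C(s,a)$. Define
$$d=\sup_{s,\ \lambda>0}\big[v(s)-\psi(\lambda C(s))-W^\lambda(s)\big]^+\le1.$$

**Step 1: the deficit at a successor.** Fix $s,a,\lambda$. Put $z'=\lambda C(s')$ and $z=\mathbb E[z'\mid s,a]$. For $x\ge0$, let
$$G(s',x)=v(s')-d-W(s',x/\lambda)+x.$$
Then $G(s',0)\le1$, and $G(s',x+h)\le G(s',x)+h$ for $h\ge0$. If $x=(1-\varepsilon)z'+y$ with $y\ge0$, duality at the prices $t\lambda$ gives
$$G(s',x)\le x+\sup_{t>0}\big[2\varepsilon\sqrt{tz'}-ty\big]=x+\frac{\varepsilon^2z'}{y},\tag{4}$$
with $0/0=0$.

We will construct a map $x(s')$ with at most $2n+1\le m$ values such that
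$$\mathbb E\,G(s',x(s'))\le\psi(z)+\varepsilon(1-\gamma).\tag{5}$$
If $z=0$ or $z>1$, the choice $x\equiv0$ works. Assume $0<z\le1$.

**Step 2: an interval of good budgets.** The tangent to $\psi$ at $z$ is
$$\psi_z(z')=(1-\varepsilon)z'+y_1+y_2,\qquad y_1=\varepsilon\sqrt z,\quad y_2=\varepsilon z'/\sqrt z.$$
It satisfies $\psi_z\ge\psi$ and $\mathbb E\psi_z(z')=\psi(z)$. If $y$ lies between $y_1$ and $y_2$, then $y+y_1y_2/y\le y_1+y_2$. Since $y_1y_2=\varepsilon^2z'$, (4) then gives $G(s',x)\le\psi_z(z')$.

Put $u=z'-z$ and $x=(1-\varepsilon)z+y_1+h$. Then
$$y-y_1=h-(1-\varepsilon)u,\qquad y_2-y_1=\varepsilon u/\sqrt z.$$
Because $z\le1$, the bound $G(s',x)\le\psi_z(z')$ holds whenever $h$ lies between $(1-\varepsilon)u$ and $u$. If $h$ exceeds such a value by at most $\varepsilon(1-\gamma)$, the bound worsens by at most that amount.

**Step 3: the grid.** If $z'>1$, take $x=0$. Then $G\le1\le\psi_z(z')$.

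Otherwise $|u|\le1$. Let $g_j=(1-\gamma)\big((1-\varepsilon)^{-j}-1\big)$. Then
$$g_0=0,\qquad g_n\ge(1-\gamma)(e^\Lambda-1)=1,\qquad(1-\varepsilon)g_{j+1}=g_j+\varepsilon(1-\gamma).$$
Choose the first $j<n$ with $g_j\le|u|\le g_{j+1}$.

- If $u\ge0$, take $h=(1-\varepsilon)g_{j+1}$. Then $(1-\varepsilon)u\le h\le u+\varepsilon(1-\gamma)$.
- If $u<0$, take $h=-g_j$. Then $u\le h\le(1-\varepsilon)u+\varepsilon(1-\gamma)$.

This uses at most $2n+1$ values of $x$, and Step 2 gives (5).

**Step 4: closing the recursion.** The decision $(a,x(\cdot)/\lambda)$ shows that
$$W^\lambda(s)\ge v(s,a)-\lambda R_c(s,a)-\gamma\psi(z)-\gamma\big(d+\varepsilon(1-\gamma)\big).\tag{6}$$
Let $Z=\lambda C(s,a)=\lambda R_c(s,a)+\gamma z$. If $Z\le1$, then
$$\lambda R_c(s,a)+\gamma\psi(z)\le\lambda R_c(s,a)+\psi(\gamma z)\le\psi(Z).$$
If $Z>1$, then $W^\lambda(s)\ge0\ge v(s,a)-\psi(Z)$. In both cases,
$$W^\lambda(s)\ge v(s,a)-\psi(Z)-\gamma\big(d+\varepsilon(1-\gamma)\big).$$
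Average over $a\sim\mu$ and use the concavity of $\psi$. This gives $d\le\gamma(d+\varepsilon(1-\gamma))$, so $d\le\gamma\varepsilon$.

Substitute this and $\psi(z)\le z+\varepsilon$ into (6), and average again. For all $\lambda$,
$$W^\lambda(s)\ge v(s)-\lambda C(s)-2\gamma\varepsilon.$$
Hence $W(s,C(s))\ge v(s)-2\gamma\varepsilon$, and $2\gamma\varepsilon\le8\gamma\Lambda/m$. ∎

### A.7 A step with many scales

Given an integer $T\ge1$, let $J=\lfloor\log_4T\rfloor+1$. Take $0<K\le3J/16$ and $\sigma=K/(JT)$.

Define a symmetric random variable $D$ as follows. For $j=1,\dots,J$, with probability $\sigma4^j$, $|D|$ is uniform on $I_j=(2^{-j-1},2^{-j}]$. Otherwise $D=0$. The listed probabilities sum to at most $16K/(3J)\le1$. We have $|D|\le1/2$ and $T\,\mathbb ED^2=7K/12$.

**Lemma 1 (Few levels miss most scales).** *Let $\delta=J/(J+2m)$.*

1. *For every non-empty set $F$ of at most $m$ reals,*
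$$\mathbb E\min\{\operatorname{dist}(D,F),\delta\}^2\ge\frac{K\delta^2}{512\,T}.$$
2. *For every measurable $g$ with at most $m$ values,*
$$|\mathbb E[Dg(D)]|\le3\sqrt{\sigma m\,\mathbb Eg(D)^2}.$$

*Proof.* (1) At least $J/2$ of the intervals $I_j$ contain at most $2m/J$ points of $F$. In such an interval, let $r=2^{-j}\delta/8$. The points of $I_j$ within distance $r$ of $F$ have total length at most $2r(2m/J+1)=|I_j|/2$. So $D$ lies in $I_j$ and farther than $r$ from $F$ with probability at least $\sigma4^j/4$. The interval contributes at least $\sigma\delta^2/256$ to the expectation. Sum over these intervals.

(2) Summing a geometric series gives $\mathbb P(|D|>x)\le4\sigma/(3x^2)$. For any event $E$,
$$\mathbb E[|D|\mathbf 1_E]\le\int_0^\infty\min\Big\{\mathbb P(E),\frac{4\sigma}{3x^2}\Big\}\,dx\le3\sqrt{\sigma\,\mathbb P(E)}.$$
Apply this to each level set of $g$, and use Cauchy–Schwarz. ∎

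Below, $D_0,D_1,\dots$ are independent copies of $D$, and $\Delta X_t=X_{t+1}-X_t$ for any process $X$.

### A.8 Theorem 3: lower bound

*Proof.* Take $T=\lfloor1/(1-\gamma)\rfloor$ and $K=1/16$. Then $\gamma^T\ge\gamma/e$ and $\Lambda\le3J$. In particular,
$$\delta\ge\tfrac19\min\{1,\Lambda/m\}.$$

**The instance.** Start from $X_0=1$. Set $X_{t+1}=X_t+D_t$ if $|X_t-1|\le1/2$, and $X_{t+1}=X_t$ otherwise. This is a martingale in $[0,2]$. The states $(t,X_t)$ with $t<T$ are free and have reward $0$. The state $(T,X_T)$ is a bill of cost $X_T$, and paying leads to $\top$. At budget $\beta_0=\gamma^T$, always paying is feasible and earns $\gamma^T$.

**Reduction to tracking.** Consider a solvent $m$-level policy with budgets $\beta_t$. The process $B_t=\gamma^{t-T}\beta_t$ is a supermartingale with $B_0=1$. Its Doob decomposition gives a martingale $\tilde B\ge B$ with $\tilde B_0=1$. Let $Y=X-\tilde B$, a martingale started at $0$.

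At time $T$, the policy quits with conditional probability at least $(X_T-B_T)^+/2$. Its loss is therefore at least
$$\frac{\gamma^T}2\,\mathbb EY_T^+=\frac{\gamma^T}4\,\mathbb E|Y_T|.\tag{7}$$

**The tracking error.** Let $\phi(y)=y^2$ for $|y|\le2\delta$, and $\phi(y)=4\delta|y|-4\delta^2$ otherwise. This function is convex and satisfies $\phi(y)\le4\delta|y|$. For $|y|\le\delta$,
$$\phi(y+h)-\phi(y)-\phi'(y)h\ge\min\{|h|,\delta\}^2.$$
Given the history and the decision drawn at time $t$, the increment $\Delta\tilde B_t$ takes at most $m$ values, and $D_t$ still has the law of $D$. Lemma 1(1) and the martingale property give
$$4\delta\,\mathbb E|Y_T|\ge\mathbb E\phi(Y_T)\ge\frac{K\delta^2}{512\,T}\sum_{t<T}\mathbb P\big(|X_t-1|\le\tfrac12,\ |Y_t|\le\delta\big).$$

By Chebyshev's inequality, $\mathbb P(|X_t-1|>1/2)\le7K/3<1/4$. If $\mathbb E|Y_T|\le\delta/4$, then also $\mathbb P(|Y_t|>\delta)\le1/4$, because $|Y|$ is a submartingale. Each probability in the sum is then at least $1/2$. In either case, $\mathbb E|Y_T|\ge2^{-16}\delta$. Substituting into (7) proves the lower bound, with $c=2^{-23}$. ∎

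### A.9 Theorem 4

*Proof.* Theorem 1 gives $L_m\le\ell(\gamma)<1/2$. For the converse, we take the chain of A.4 and reveal each of its coin flips slowly.

Fix $\tau>0$. Let $N=\lceil\tau/(1-\gamma)\rceil$, $T=N-2$ and $\gamma_0=\gamma^N$. As $\gamma\to1$, we have $\gamma_0\to e^{-\tau}$ and $J/\Lambda\to1/\ln4$. Hence $m/J\to0$. Take $K=\sqrt{J/m}$, which is at most $3J/16$ for $\gamma$ close to $1$. Define $q,c_j,\lambda_j$ as in A.4, with $\gamma_0$ in place of $\gamma$. Add $c_{-1}=0$ and $\lambda_{-1}=1/2$.

**The instance.** States $j\ge-1$ are bills of cost $c_j$. Paying leads to a corridor of free states $(j,t,p_t)$, $0\le t\le T$, each with reward $1-\gamma$. In the corridor,
$$p_0=q,\qquad p_{t+1}=p_t+p_t(1-p_t)D_t.$$
The last corridor state leads to $j+1$ with probability $p_T$, and to $\top$ otherwise. Let $\xi$ be the indicator of reaching $j+1$.

The process $p_t$ is a martingale in $(0,1)$, so $\mathbb E\xi=q$. Successive bills are $N$ steps apart. By (3), always paying from $-1$ has reward $1$ and cost $\gamma_0q$.

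**The budget is nearly uncorrelated with the coin.** After bill $j$, the total future cost on every path is at most $\bar B=\sum_{i>j}c_i=2q^{j+1}$. So $W_m$ equals $1$ at all budgets $b\ge\bar B$, both in the corridor and at its exits. Capping the passed budgets at $\bar B$ preserves worth and solvency, and adds no levels.

For an entry budget $x$, we may thus assume that $B_t=\gamma^t\beta_t$ is a supermartingale in $[0,\bar B]$ with $B_0\le x$. Here $t$ counts from the entry to the corridor. Then
$$\sum_{t<T}\mathbb E(\Delta B_t)^2\le\mathbb EB_T^2-B_0^2+2\bar B(B_0-\mathbb EB_T)\le\bar B^2 .$$
Given the history and the decision, $\Delta B_t$ is a function of $D_t$ with at most $m$ values. Lemma 1(2), the bound $p_t(1-p_t)\le1/4$ and Cauchy–Schwarz give
$$\mathbb E[p_TB_T]\le qx+\sum_{t<T}\mathbb E[\Delta p_t\,\Delta B_t]\le qx+\bar B\sqrt{Km/J}.$$

The sequence $\mathbb E[p_t(1-p_t)]$ is non-increasing, so
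$$\frac14\ge\operatorname{Var}p_T=\mathbb ED^2\sum_{t<T}\mathbb E[p_t^2(1-p_t)^2]\ge\frac{7K}{12}\big(\mathbb E[p_T(1-p_T)]\big)^2.$$
Thus $\mathbb E(\xi-p_T)^+=\mathbb E[p_T(1-p_T)]\le K^{-1/2}$. With $\omega=2(m/J)^{1/4}$, we obtain
$$\mathbb E[\xi B_{T+1}]\le\mathbb E[p_TB_T]+\bar BK^{-1/2}\le qx+\omega\bar B.\tag{8}$$

**The chain argument.** Let $d=\sup_{j\ge0,\,x}[W_m(j,x)-\lambda_jx]^+\le1$. Unroll the Bellman equation along the corridor, and use (8) with $\lambda_{j+1}\bar B=1/q\le2$. For every $j\ge-1$, paying and passing $x$ is worth at most
$$1-\gamma_0q+\lambda_j\gamma x+\gamma_0d+2\omega.\tag{9}$$
Quitting is worth $0$. For $j\ge0$, (3) gives $1-\gamma_0q=\lambda_jc_j$. Therefore $d\le\gamma_0d+2\omega$.

At $j=-1$ with budget $\gamma_0q$, solvency gives $\gamma\,\mathbb Ex\le\gamma_0q$. By (9),
$$W_m(-1,\gamma_0q)\le1-\frac{\gamma_0q}2+\frac{2\omega}{1-\gamma_0}=1-\ell(\gamma_0)+\frac{2\omega}{1-\gamma_0}.$$
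The optimum at this budget is $1$, and $\omega\to0$. Hence $\liminf L_m(\gamma)\ge\ell(e^{-\tau})$. Letting $\tau\to0$ completes the proof. ∎
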